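\documentclass[3p,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\tgam}{\tilde\gamma}
\newcommand{\teta}{\tilde\eta}

\begin{document}

\begin{frontmatter}

\title{Equilibrium Cycles under Seller Competition: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Walunj, Kavitha, Nair and Agarwal consider $N$ sellers who bid commissions for $M$ ranked positions on a platform, where $2\le M<N$. Their main theorem asserts that, for sellers of distinct positive strengths, an explicit product set is a $\mu$-connected equilibrium cycle ($\mu$-EC). The theorem is false as printed. We correct it and give a short proof of the corrected statement.

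Three changes are made. Commissions and strengths are measured in the units by which the platform ranks. The upper endpoints of the cycle are computed from a recursive minimum instead of a maximum. Finally, a seller who can do equally well inside and outside her set counts as staying inside. As in the original proof, minimality is taken among products of finite unions of closed intervals.

The proof rests on two elementary lemmas. One locates the near-best responses of a seller, and the other describes a configuration that no stable set admits. We also show that the convention on indifference cannot be dropped: without it, stability and unrest hold after an arbitrarily small enlargement of one interval, but minimality then fails.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When a platform ranks sellers by the commissions they offer, the offers need not settle. Sellers outbid one another for the top position until one of them finds it too expensive and falls back to a lower position, and the others then reduce their offers too. Walunj, Kavitha, Nair and Agarwal~\cite{WKNA} describe this behaviour by a set of commission profiles, called a $\mu$-connected equilibrium cycle ($\mu$-EC). Such a set must be \emph{stable} (sellers do not leave it, apart from controlled exceptions of measure zero), must exhibit \emph{unrest} (someone always wants to move within it), and must be \emph{minimal}.

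The main result of that paper, Theorem~3, exhibits a $\mu$-EC for $N$ sellers of strengths $\eta_1>\dots>\eta_N>0$ and a menu of length $M$, where $2\le M<N$. Its proof treats unrest in three cases. It obtains minimality by aligning the left endpoints and then running a backward induction over the sellers, with sub-cases at each stage.

Our aim is a simpler proof under the same hypotheses. The printed statement cannot be proved, because it is false, so we first repair it. We consider product sets in which each seller $i>M$ bids $\eta_i$ and each seller $i\le M$ uses a finite union of closed intervals in $[\eta_{M+1},\infty)$. We call these sets \emph{candidates}; they include every set considered in the minimality proof of~\cite{WKNA}. The contributions are as follows.
\begin{itemize}
\item \textit{The corrected theorem}: Suppose that sellers are ranked by their bids, and that indifference between staying and leaving is resolved in favour of staying. Then a set of the shape given in~\cite{WKNA}, with corrected upper endpoints, is a $\mu$-EC. It is the only candidate that is one (Theorem~\ref{thm:main}).

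\item \textit{A short proof}: Near-best responses lie just above certain rival bids (Lemma~\ref{lem:targets}). Stability then follows from one chain of inequalities, and unrest is immediate. Minimality follows from two applications of Lemma~\ref{lem:trap}, with no induction over the sellers. No result of~\cite{WKNA} is used.

\item \textit{Necessity of the convention on indifference}: Under the printed definition, no candidate is a $\mu$-EC, for any values of the parameters. The set in Theorem~\ref{thm:main} is then the intersection of all stable candidates (Theorem~\ref{thm:strict}).
\end{itemize}

\subsection*{Literature review}

The closest work is~\cite{WKNA}, which builds on the equilibrium cycles of~\cite{EC}; we know of no other proof of its main theorem. The model, the solution concept and the shape of the cycle are due to those authors. So are three ideas that we retain. The first is to bound a seller's bid by the utility she can secure in a lower position. The second is to treat left endpoints before gaps. The third is a dichotomy: one extremal seller produces a violation of positive measure, whereas two produce an external tail. Lemma~\ref{lem:trap} isolates this dichotomy so that it is argued only once.

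The seller game is a generalized first-price auction. Bidding just above a rival, and the cycles that result, are well known in that setting~\cite{EO,ZF}. For two bidders and two positions of weights $1$ and $1/2$, Kolumbus and Nisan~\cite{KN} find a mixed equilibrium supported between zero and half the lower value. This agrees with our interval when the lower endpoint is zero. Our convention on indifference is modelled on the passage from curb sets~\cite{BW}, which contain all best responses, to prep sets~\cite{V}, which contain at least one.

Section~\ref{sec:model} sets up the game, Section~\ref{sec:ec} gives the definitions and results, and Section~\ref{sec:concl} concludes. The complete proof of Theorem~\ref{thm:main} is in~\ref{app:main}, and that of Theorem~\ref{thm:strict} is in~\ref{app:strict}.

\section{Problem description}\label{sec:model}

\subsection{Utilities of the sellers}

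Throughout, we assume
\begin{equation}\label{eq:assume}
2\le M<N,\qquad \eta_1>\eta_2>\dots>\eta_N>0,\qquad 0<\tgam<1 .
\end{equation}
Seller $i$ chooses a commission, or \emph{bid}, $\delta_i\in\A_i=[0,\bar\delta_i]$, where $\bar\delta_i\ge\eta_i$. The platform lists the sellers in decreasing order of bids and breaks ties uniformly at random. Position $m$ has weight $w_m=\tgam^{m-1}$ for $m\le M$, and $w_m=0$ for $m>M$. The utility of seller $i$ and its supremum over her bids are
\begin{equation}\label{eq:utility}
U_i(\bd)=(\eta_i-\delta_i)\,\mathbb{E}\big[w_{\text{position of }i}\big],
\qquad
V_i=V_i(\bd_{-i})=\sup_{y\in\A_i}U_i(y,\bd_{-i}).
\end{equation}
The proofs use only that $1=w_1>\dots>w_M>0$.

Write $r=\eta_{M+1}$. Sellers $1,\dots,M$ are the \emph{top} sellers, and the others are \emph{weak}. A profile is \emph{regular} if each top seller bids at least $r$ and each weak seller $j$ bids $\eta_j$.

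\subsection{Ranking rule of the platform}

In~\cite{WKNA}, seller $i$ also has a price sensitivity $\alpha_i>0$, and her utility carries the factor $1/(e\alpha_i)$. Positive factors affect none of the properties below. However, the model there ranks by $\delta_i/\alpha_i$, while the proof of Theorem~3 ranks by $\delta_i$. The two rules agree when the $\alpha_i$ are equal.

Game~\eqref{eq:utility} covers both rules. For ranking by $\delta_i/\alpha_i$, use $\delta_i/\alpha_i$ as the bid and $\eta_i/\alpha_i$ as the strength, and impose~\eqref{eq:assume} on these strengths. This change of units cannot be omitted. In the original units, if $\alpha_1$ is small enough, the commission $r/2$ puts seller~1 first and beats every commission of at least $r$.

\section{Seller game: cyclic equilibria}\label{sec:ec}

\subsection{$\mu$-Connected equilibrium cycle}

As in~\cite{WKNA}, let $\mu=\prod_i\mu_i$, where $\mu_i$ is Lebesgue measure for a top seller and the Dirac measure at $\eta_i$ for a weak seller. A \emph{candidate} is a set $\F=\prod_i\F_i$ such that $\F_i=\{\eta_i\}$ for $i>M$, and $\F_i\subseteq\A_i\cap[r,\infty)$ is a nonempty finite union of closed intervals for $i\le M$. Single points count as intervals. The next two definitions are relative to a given candidate.

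\begin{definition}[Held sellers]
Seller $i$ is \emph{held} at $\bd$ if $\sup_{x\in\F_i}U_i(x,\bd_{-i})=V_i$. She is \emph{strictly held} if some $x\in\F_i$ satisfies $U_i(x,\bd_{-i})>U_i(y,\bd_{-i})$ for all $y\in\A_i\setminus\F_i$.
\end{definition}

\begin{definition}[External tails]
An \emph{$\epsilon$-exit} of seller $i$ from $\bd$ is a unilateral move to a bid $y\in\A_i\setminus\F_i$ with $U_i(y,\bd_{-i})>\max\{U_i(\bd),\,V_i-\epsilon\}$. An \emph{external $\epsilon$-tail} consists of two consecutive $\epsilon$-exits by different sellers. It is \emph{forced} if neither seller is held when she moves.
\end{definition}

Every external $(n,\epsilon)$-tail of~\cite{WKNA} with $n\ge2$ begins with such a pair of moves, so longer tails need not be considered.

\begin{definition}[$\mu$-EC]\label{def:ec}
A candidate $\F$ with $\mu(\F)>0$ is a \emph{$\mu$-EC} if it has the following properties.
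\begin{enumerate}
\item \textbf{[Stability]} (a) Each seller $i$ is held for $\mu_{-i}$-almost every $\bd_{-i}\in\F_{-i}$. (b) If some seller is not held at $\bd\in\F$, then for some $\epsilon>0$ no forced external $\epsilon$-tail starts from $\bd$.
\item \textbf{[Unrest]} At every $\bd\in\F$, some held seller $i$ can strictly improve by a move within $\F_i$.
\item \textbf{[Minimality]} No candidate properly contained in $\F$ has both properties above.
\end{enumerate}
\end{definition}

Definition~5 of~\cite{WKNA} is obtained by writing ``strictly held'' for ``held'' and deleting ``forced''. (We read its quantifier on $\epsilon$ as the footnote in its proof of Theorem~3 does.) Taken literally, it fails at once for the weak sellers, who earn zero both at $\eta_i$ and at the bid $0$. The proof in~\cite{WKNA} accordingly asks only that they be held. We call the printed definition, with this exemption, the \emph{strict version}.

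\subsection{Unequal sellers: the equilibrium cycle}\label{sec:main}

Define thresholds backwards by
\begin{equation}\label{eq:tau}
\tau_{M+1}=r,\qquad
\tau_k=\min_{k\le m\le M}\big\{\eta_k-w_m(\eta_k-\tau_{m+1})\big\}\quad(2\le k\le M),\qquad
\tau_1=\tau_2 .
\end{equation}
Seller $k$ can secure position $m\ge k$ by bidding just above $\tau_{m+1}$. The threshold $\tau_k$ is the bid at which the first position is worth exactly as much to her as the best of these alternatives.

\begin{theorem}[Unequal sellers, $\mu$-EC]\label{thm:main}
In game~\eqref{eq:utility} under~\eqref{eq:assume}, the set
\[
\E=[r,\tau_2]^2\times[r,\tau_3]\times\dots\times[r,\tau_M]\times\{\eta_{M+1}\}\times\dots\times\{\eta_N\}
\]
is a $\mu$-EC in the sense of Definition~\ref{def:ec}. Moreover, every stable candidate contains $\E$, so no other candidate is a $\mu$-EC.
\end{theorem}

\subsection{Comparison with the printed statement}\label{sec:printed}

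The set in~\cite[Theorem~3]{WKNA} has the same form, with endpoints $\teta_k$ in place of $\tau_k$. We have $\teta_M=\tau_M$, so the two sets coincide when $M=2$. For $M\ge3$, $\teta_{M-1}$ is the \emph{larger} of the two numbers of which $\tau_{M-1}$ is the smaller. Unless these numbers are equal, Theorem~\ref{thm:main} shows that the printed set is not a $\mu$-EC in the sense of Definition~\ref{def:ec}.

\begin{example}
Let $N=4$, $M=3$, $\tgam=1/2$ and $(\eta_1,\dots,\eta_4)=(0.95,0.9,0.6,0.2)$. Then $\tau_3=\teta_3=0.5$ and $\tau_2=0.7$, whereas $\teta_2=0.725$. Seller~2 can earn arbitrarily close to $0.2$ by bidding just above $0.5$. She therefore never needs a bid above $0.7$.
\end{example}

Returning to the strict version does not rescue the printed set. For $0<\theta<\eta_1-\tau_2$, let $\E^\theta$ be obtained from $\E$ by replacing the interval of seller~1 with $[r,\tau_2+\theta]$.

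\begin{theorem}[Strict version]\label{thm:strict}
In game~\eqref{eq:utility} under~\eqref{eq:assume}, the following hold for the strict version of Definition~\ref{def:ec}.
\begin{enumerate}[(i)]
\item Every $\E^\theta$ satisfies stability and unrest.
\item Every stable candidate contains $\E^\theta$ for some $\theta>0$.
\end{enumerate}
Consequently, $\E$ is the intersection of all stable candidates, and no candidate is a $\mu$-EC.
\end{theorem}

The printed set is a candidate, so~\cite[Theorem~3]{WKNA} fails under its own definition. The obstruction is that seller~2 is indifferent at $\tau_2$. She may follow seller~1 past this point, by an amount that shrinks with $\epsilon$, although she can do as well by falling back. Definition~\ref{def:ec} does not count such a move as an escape.

\section{Conclusions}\label{sec:concl}

The picture proposed in~\cite{WKNA} survives the corrections. The strongest excluded seller sets a common floor, each listed seller has a ceiling, and the two strongest sellers share theirs. With the ceilings~\eqref{eq:tau}, and with indifference resolved in favour of staying, these bounds describe the unique $\mu$-EC among candidates. The argument applies to any strictly decreasing positive weights for the $M$ positions. We make no claim about sets with infinitely many components, or about sets in which the weak sellers vary their bids.

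\appendix

\section{Proofs related to Section~\ref{sec:main}}\label{app:main}

The thresholds satisfy
\[
r=\tau_{M+1}<\tau_M<\dots<\tau_2,\qquad \tau_k<\eta_k\quad(k\le M).
\]
To see this, write the $m$-th term in~\eqref{eq:tau} as $(1-w_m)\eta_k+w_m\tau_{m+1}$ and work downwards from $k=M$. Each term lies strictly between $\tau_{m+1}$ and $\eta_k$, and for $m>k$ it exceeds the corresponding term for $k+1$.

At a regular profile, a weak seller earns zero, and she can enter the menu only by bidding at least $r$, which is at least her strength. So she is held and has no improving move. From now on we consider only top sellers.

For a candidate $\F$, let $\F_i^+$ be $\F_i$ with the right endpoint of each component removed. If $x\in\F_i^+$, then $[x,x+\rho)\subseteq\F_i$ for small $\rho>0$. If $x\notin\F_i^+$, then $(x,x+\rho)\cap\F_i=\emptyset$ for small $\rho>0$.

\begin{lemma}[Targets]\label{lem:targets}
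Fix a regular profile and a top seller $i$. Let $x_1\ge\dots\ge x_M=r$ be the bids of her rivals among sellers $1,\dots,M+1$. Then
\[
V_i=\max_{m\le M}w_m(\eta_i-x_m)>0 .
\]
Call $x_m$ a \emph{target} of $i$ if $m$ attains this maximum.
\begin{enumerate}[(i)]
\item No bid attains $V_i$, and $U_i(x+\sigma,\bd_{-i})\to V_i$ as $\sigma\downarrow0$ for every target $x$.
\item Seller $i$ is held if and only if some target lies in $\F_i^+$. She is strictly held if and only if all targets do.
\end{enumerate}
\end{lemma}

\begin{proof}
Bids outside $[r,\eta_i)$ earn at most zero. The rival bids cut $[r,\eta_i)$ into intervals $[x_m,x')$, where we take $m$ to be the first index with the value $x_m$. Only such indices can attain the maximum, as the weights strictly decrease. A bid $y\in(x_m,x')$ wins position $m$ and earns $w_m(\eta_i-y)$, which strictly decreases in $y$. The bid $x_m$ is tied and earns strictly less than $w_m(\eta_i-x_m)$. This proves the formula and (i), and shows that $V_i$ can be approached only by approaching targets from the right.

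Hence the supremum over $\F_i$ equals $V_i$ exactly when some target lies in $\F_i^+$. Likewise, the supremum over $\A_i\setminus\F_i$ is below $V_i$ exactly when all targets lie in $\F_i^+$. Since $V_i$ is not attained, the latter is equivalent to being strictly held.
\end{proof}

The second lemma says that a stable set admits no region that traps some sellers' responses outside their sets.

\begin{lemma}[Traps]\label{lem:trap}
Let $\F$ be a candidate. For $j\le M$, let $Z_j\subseteq[r,\infty)$ be a finite union of intervals $[a,b)$, with $b\le\infty$, that meets $\F_j$. Let $\Z$ be the set of regular profiles with $\delta_j\in Z_j$ for all $j\le M$, and put
\[
T=\{j\le M: Z_j\cap\F_j^+=\emptyset\}.
\]
Suppose that $T\ne\emptyset$ and that, throughout $\Z$, all targets of each $i\in T$ lie in $Z_i$. Then $\F$ is not stable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:targets}, no seller in $T$ is held anywhere in $\Z$.

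If $T=\{i\}$, then for every other top seller $j$ the set $Z_j$ meets $\F_j^+$, so $Z_j\cap\F_j$ contains a nondegenerate interval. Thus $i$ fails to be held on a subset of $\F_{-i}$ of positive measure, and (a) fails.

If $T$ contains two sellers, fix $\bd\in\Z\cap\F$ and let $\epsilon>0$ be arbitrary. Let one of the two move just above one of her targets. By Lemma~\ref{lem:targets}(i) this is an $\epsilon$-exit, and the new profile is still in $\Z$. The other seller can therefore do the same. This is a forced external $\epsilon$-tail, so (b) fails.
\end{proof}

We now prove Theorem~\ref{thm:main}. Note that $\E_k^+=[r,\tau_k)$ for $k\le M$, and that $\mu(\E)>0$.

\subsection*{Proving the stability property}

Let $2\le k\le M$, and consider any regular profile with $\delta_j\le\tau_j$ for $k<j\le M$. Choose $m$ attaining the minimum in~\eqref{eq:tau}. Only the $m-1$ rivals of $k$ among sellers $1,\dots,m$ can bid above $\tau_{m+1}$, so $x_m\le\tau_{m+1}$. Every target $x$ of seller $k$ therefore satisfies
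\begin{equation}\label{eq:chain}
\eta_k-x\;\ge\;V_k\;\ge\;w_m(\eta_k-x_m)\;\ge\;w_m(\eta_k-\tau_{m+1})\;=\;\eta_k-\tau_k .
\end{equation}
Thus $x\le\tau_k$. If $x=\tau_k$, then equality holds throughout, and $x_m=\tau_{m+1}<\tau_k$ is also a target. In either case some target lies in $[r,\tau_k)$, so seller $k$ is held.

Hence sellers $2,\dots,M$ are held everywhere in $\E$. The targets of seller~1 are rival bids, so she is held unless $\delta_2=\tau_2$, which is a null event. This proves (a).

A forced tail from $\E$ must begin with an exit of seller~1. Her move is an improvement on a nonnegative utility, so it does not go below $r$, and the profile stays regular. The argument above placed no upper bound on $\delta_1$, so all other sellers are still held. There is no second forced move, which proves (b).

\subsection*{Proving the unrest property}

Seller~2 is held everywhere in $\E$ and never attains $V_2$. So she can always improve within $\E_2$.

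\subsection*{Proving the minimality property}

Let $\F$ be a stable candidate. We show that $\F\supseteq\E$, which gives both minimality and uniqueness.

\subsubsection*{Step 1: $r\in\F_j$ for every $j\le M$}

Suppose not. Among the top sellers whose sets miss $r$, choose $i$ with the smallest $\max\F_i$. For all $j\le M$, put
\[
Z_j=[r,\min\F_i)\cup[\max\F_i,\infty).
\]
This set meets each $\F_j$, at $r$ or at $\max\F_j$. It misses $\F_i^+$, so $i\in T$. In $\Z$, every target is $r$ or the bid of a top seller, and so lies in this common set. Lemma~\ref{lem:trap} gives a contradiction.

\subsubsection*{Step 2: $[r,\tau_j]\subseteq\F_j$ for every $j\le M$}

Let $[r,c_j]$ be the component of $\F_j$ containing $r$, and suppose that $c_j<\tau_j$ for some $j$. Among such sellers choose $i$ with the smallest $c_i$, and write $s=c_i$. Then $c_j\ge\min\{s,\tau_j\}$ for all $j\le M$. Let $k$ be the largest index with $\tau_k>s$, so that $\max\{i,2\}\le k\le M$. Choose $\rho>0$ such that $2\rho\le\tau_k-s$, $\rho\le\tau_M-r$ and $(s,s+\rho)\cap\F_i=\emptyset$. Put
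\[
Z_j=[s,s+\rho)\quad(j\le k),\qquad Z_j=[\tau_j-\rho,\tau_j)\quad(k<j\le M).
\]
For $j\le k$ we have $s\in Z_j\cap\F_j$, and for $j>k$ we have $Z_j\subseteq\F_j^+$. Also $Z_i\cap\F_i^+=\emptyset$. Hence $i\in T\subseteq\{1,\dots,k\}$.

Fix a profile in $\Z$ and a seller $l\le k$. Her rival bids satisfy $x_1,\dots,x_{k-1}\in[s,s+\rho)$, and $x_m\ge\tau_{m+1}-\rho$ for $m\ge k$. Since $\eta_l\ge\eta_k$, \eqref{eq:tau} gives $w_m(\eta_l-\tau_{m+1})\le\eta_l-\tau_k$ for $m\ge k$. For these $m$, therefore,
\[
w_m(\eta_l-x_m)\;\le\;\eta_l-\tau_k+\rho\;\le\;\eta_l-s-\rho\;<\;\eta_l-x_1 .
\]
So all her targets are among $x_1,\dots,x_{k-1}$ and lie in $Z_l$. Lemma~\ref{lem:trap} again gives a contradiction. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proofs related to Section~\ref{sec:printed}}\label{app:strict}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
\textbf{Part (i):} Let $t_1=\tau_2+\theta$ and $t_k=\tau_k$ for $2\le k\le M$, so that $t_1>\dots>t_M$. In $\E^\theta$, all targets of seller~1 are below $t_1$. She is thus strictly held everywhere, and Lemma~\ref{lem:targets}(i) gives unrest. By~\eqref{eq:chain}, a top seller $k\ge2$ is strictly held unless a rival bids exactly $\tau_k$, which is a null event.

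It remains to exclude tails. Choose $\epsilon>0$ with $2\epsilon\le t_j-t_{j+1}$ for $1\le j<M$ and $2\epsilon\le(1-w_2)(\eta_j-t_j)$ for $2\le j\le M$. At a regular profile, every outside bid of a top seller $j$ earns less than $\eta_j-t_j$. We use two observations about such profiles.
\begin{enumerate}[(A)]
\item If all rivals of $j$ bid at most $t_j-\epsilon$, then $V_j\ge\eta_j-t_j+\epsilon$, so $j$ has no $\epsilon$-exit.
\item If $j\ge2$ and sellers $j+1,\dots,M$ are in their intervals, then any $\epsilon$-exit puts $j$ alone in first position, with a bid in $(t_j,t_j+\epsilon)$. Indeed, by~\eqref{eq:chain} the exit must earn more than $\eta_j-t_j-\epsilon$. An outside bid that is not alone in first position earns at most $\frac{1+w_2}{2}(\eta_j-t_j)\le\eta_j-t_j-\epsilon$.
\end{enumerate}
Consider an $\epsilon$-exit from a profile in $\E^\theta$. By (A), it is made by a top seller $i\ge2$. By (B), she then leads with a bid in $(t_i,t_i+\epsilon)$. Now (A) rules out a second exit by any $j<i$. A top seller $j>i$ would, by (B), have to lead with a bid below $t_j+\epsilon<t_i$, which is impossible. So there is no external $\epsilon$-tail.

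\medskip\noindent
\textbf{Part (ii):} Let $\F$ be stable in the strict version. Then it is stable in the sense of Definition~\ref{def:ec}, so $\F\supseteq\E$ by Theorem~\ref{thm:main}. It suffices to prove that $\tau_2\in\F_1^+$. Suppose not.

By~\eqref{eq:tau} and $\eta_1>\eta_2$, we have $w_m(\eta_1-\tau_{m+1})<\eta_1-\tau_2$ for $2\le m\le M$. For small $\rho>0$, consider the regular profiles with $\delta_2\in[\tau_2,\tau_2+\rho)$ and $\delta_j\in(\tau_j-\rho,\tau_j]$ for $3\le j\le M$. At these profiles the only target of seller~1 is $\delta_2$, so she is not held. If $\tau_2\in\F_2^+$, this contradicts (a).

If $\tau_2\notin\F_2^+$, start from the profile with $\delta_j=\tau_j$ for all $j\le M$. Given $\epsilon>0$, seller~1 has an $\epsilon$-exit to $\tau_2+\sigma$ for every small $\sigma>0$. Seller~2 then earns $w_2(\eta_2-\tau_2)$, while $V_2=\eta_2-\tau_2$ by Lemma~\ref{lem:targets} and~\eqref{eq:tau}. The bid $\tau_2+2\sigma$ earns her $V_2-2\sigma$, so it too is an $\epsilon$-exit when $\sigma$ is small. This contradicts the strict version of (b).

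Finally, $\bigcap_\theta\E^\theta=\E$. A stable candidate contains some $\E^\theta$ and hence properly contains $\E^{\theta/2}$, so by (i) it is not minimal.
\end{proof}

\end{document}
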